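# Stagewise SVD imputation recovers balanced factors from every densely connected observation pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to factor an incomplete matrix is to fill its gaps with zeros, take a truncated singular value decomposition, refill the gaps, and repeat. Hayes and Rohe apply a version of this iteration to citation networks, where the whole lower triangle is missing, and leave its consistency open. We give a global analysis for deterministic observation patterns. We assume that the rank is fixed and known, that the factors are bounded and balanced (for example, i.i.d.), and that the noise is negligible in operator norm.

If the fitted rank is raised one unit at a time, the iteration recovers all but an arbitrarily small fraction of the entries, to arbitrary accuracy, on every densely connected pattern. On any other pattern, no estimator does so for all such factors and noise. If every row and column also has a constant fraction of its entries observed, the error decreases geometrically to the size of the noise.

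The usual fixed-rank iteration succeeds when the condition number is below an explicit function of the pattern. For two factors, one missing block and a bounded number of iterations, this threshold is exact. For citation networks with at least logarithmic degree, the stagewise iteration is consistent without clipping when stopped suitably, and has the full-data rate with clipping.

## 1 Introduction

Consider a low-rank matrix whose entries are missing for structural reasons. A paper cannot cite its successors, a treated region has no untreated outcomes, and a new economic indicator has no history. Analysts often estimate the factors of such a matrix by alternating between imputation and a truncated singular value decomposition (SVD). This is the EM algorithm for principal components (Stock and Watson, 2002; Srebro and Jaakkola, 2003), also called `hardImpute` (Mazumder et al., 2010). With a small shrinkage step it becomes `AdaptiveImpute` (Cho et al., 2019).

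Hayes and Rohe (2024) build their estimator, `CitationImpute`, on this iteration. Their simulations suggest that it matches the rate of an oracle that sees the full matrix. They note that existing theory does not apply, and they ask how matrix completion methods behave under dependent observation mechanisms. The obstacle is the starting point. When a triangle is missing, the zero-imputed SVD stays far from the truth however large the network is, so a local argument cannot succeed.

We analyze the iteration from that starting point. Under the assumptions of Section 2, we prove three things.

1. If the rank is raised in stages, the iteration succeeds on every pattern where noise-stable recovery is possible at all. These are exactly the densely connected patterns (Theorem 3.2). No complete rows, complete columns or pairwise overlaps are needed.
2. If every row and column also has a constant fraction of its entries observed, convergence is geometric. The result agrees to first order with an oracle least squares estimator (Theorem 3.3).
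3. If all $k$ components are fitted from the start, one strong factor can occupy several of them. We give a bound on the condition number that prevents this, and show that it is sharp for two factors and one missing block (Theorem 3.4 and Proposition 3.5).

The published `CitationImpute` is therefore consistent for some co-factor models and inconsistent for others. The stagewise version removes the restriction on the condition number.

Existing guarantees for this family of iterations assume independently missing entries (Cho et al., 2019; Jin et al., 2021) or an accurate starting point (Bai and Ng, 2021; Vu et al., 2022; Zhu et al., 2022; Su and Wang, 2025). Other estimators handle particular structures. These include staggered adoption (Choi and Yuan, 2023; Yan and Wainwright, 2024), pairwise overlap (Xiong and Pelger, 2023), and overlapping complete blocks (Zheng et al., 2026).

For general deterministic patterns, the available bounds are informative when the pattern is spectrally close to rank one (Bhojanapalli and Jain, 2014; Foucart et al., 2021), or when every row and column retains most of its information (Liu et al., 2018). Chatterjee (2020) characterizes the patterns that permit stable recovery of *all* bounded low-rank matrices, and his condition excludes the triangle. Theorem 3.2 is the corresponding characterization for balanced factors.

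Raising the rank in stages is not new. It is the schedule of the DINEOF method in oceanography (Beckers and Rixen, 2003), and Jain and Netrapalli (2015) analyze a stagewise algorithm under uniform sampling. Ma et al. (2020) use positivity to prove convergence of gradient descent in a symmetric rank-one completion problem. Our proof reduces the rank-$k$ iteration to a positive rank-one iteration, which we control by an entropy inequality.

### Notation

Matrices are $n\times m$, with $m\asymp n\to\infty$. All inner products are averages. Thus $\|u\|^2=n^{-1}\sum_i u_i^2$ and $(Xv)_i=m^{-1}\sum_jX_{ij}v_j$. We write $\operatorname{avg}$ for the mean over all $nm$ entries, and $\|X\|_F^2=\operatorname{avg}(X_{ij}^2)$.

The singular values $s_1(X)\ge s_2(X)\ge\cdots$ are the usual ones divided by $\sqrt{nm}$, and $\|X\|=s_1(X)$. Let $H_r(X)$ be a rank-$r$ truncated SVD, $J$ the matrix of ones, and $\odot$ the entrywise product. We use the bounded loss
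$$
\mathcal L(X,M)=\operatorname{avg}\min\{1,(X_{ij}-M_{ij})^2\}.
$$
"With high probability" means with probability tending to one. Constants $C$ do not depend on $n$ and may change from line to line. Proofs appear in the Appendix.

## 2 Model

### 2.1 Balanced co-factors

The signal is
$$
M=Z\Sigma Y^T,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k),\qquad \sigma_1\ge\dots\ge\sigma_k>0.
$$
Both $k$ and $\Sigma$ are fixed, and $k$ is known. The condition number is $\kappa=\sigma_1/\sigma_k$. Repeated singular values are allowed.

**Definition 2.1.** The factors are *balanced* if the rows $z_i$ of $Z$ are uniformly bounded and, for every $\varepsilon>0$,
$$
\sup_{w\in[-1,1]^n}\mathbb P\Big(\max_{a,b}\Big|\frac1n\sum_iw_i(z_iz_i^T-I)_{ab}\Big|>\varepsilon\Big)=o(1/n),\tag{1}
$$
and the same holds for the rows $y_j$ of $Y$.

Balance says that the factors have about the same second moments on every large set of rows chosen in advance. The matrices $Z$ and $Y$ may depend on each other.

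**Example 2.1.** Take a co-factor model (Rohe and Zeng, 2023) with bounded i.i.d. rows, nonsingular second-moment matrices $S_Z,S_Y$, and an invertible mixing matrix $B$. After a change of basis its factors are balanced, by Hoeffding's inequality. The $\sigma_a$ are the ordinary singular values of $S_Z^{1/2}BS_Y^{1/2}$.

### 2.2 Observation patterns

The pattern is a deterministic binary matrix $W=W_n$. We observe $W$ and
$$
A=W\odot M+E,\qquad \eta:=\|E\|\to0\ \text{ in probability},\tag{2}
$$
where $E$ vanishes on the missing entries. Nothing else is assumed about $E$, and it may depend on the factors.

Regard rows and columns as the vertices of a bipartite graph whose edges are the observed entries. The *size* of a vertex set is the fraction of rows it contains plus the fraction of columns it contains. The total size is $2$.

**Definition 2.2.** The patterns are *densely connected* if for every $\varepsilon>0$ there is a $\delta>0$ with the following property for all large $n$. Whenever a vertex set and its complement both have size at least $\varepsilon$, at least $\delta nm$ observed entries join them.

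The patterns are *thick* if every row and column has at least a fixed fraction $\omega>0$ of its entries observed. A pattern is a *staircase* if, after reordering, $W_{ij}$ is nondecreasing in both indices.

**Example 2.2.** The upper triangle is a densely connected staircase, but it is not thick. A diagonal band of width $n/100$ is densely connected and thick, although most pairs of its rows share no observed column.

## 3 Spectral estimation

### 3.1 The algorithm

Given an estimate $\widehat M_t$ and a rank $r_t$, one iteration has two steps.

1. Fill the gaps: $\tilde A_t=A+(J-W)\odot\widehat M_t$.
2. Write $\tilde A_t=\sum_l s_lu_lv_l^T$ and set $\widehat M_{t+1}=\sum_{l\le r_t}\sqrt{s_l^2-\alpha_t}\;u_lv_l^T$.

The shrinkage $\alpha_t$ may be any number between zero and the mean of the discarded $s_l^2$. This covers both `hardImpute` and `AdaptiveImpute`.

The **stagewise iteration** with stage length $T$ starts at $\widehat M_0=0$ and uses
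$$
r_t=\min\{k,\ 1+\lfloor t/T\rfloor\}.
$$
The **fixed-rank iteration** uses $r_t=k$ and starts at
$$
\widehat M_1=c\,H_k(A)+o_P(1)\tag{3}
$$
in Frobenius norm, where $c=c_n\in[0,2]$ is deterministic. Zero imputation has $c=1$. `AdaptiveImpute` takes $c$ to be the reciprocal of the observed fraction, which is at most $2$ for citation data.

### 3.2 Reduction to rank one

Let $z^a,y^a$ be the columns of $Z,Y$. Then
$$
W\odot M=\sum_a\sigma_a\operatorname{diag}(z^a)\,W\operatorname{diag}(y^a).
$$
Balance makes these summands nearly orthogonal, so the leading singular values of $A$ are approximately the products $\sigma_as_l(W)$. The components with $l=1$ are true factors, distorted by nonnegative weights. Those with $l\ge2$ are artifacts of the pattern.

As long as no artifact is selected, each factor follows the same deterministic recursion, which completes the matrix of ones:
$$
X_1=c\,H_1(W),\qquad F_t=W+(J-W)\odot X_t,\qquad X_{t+1}=H_1(F_t)\quad(t\ge1).\tag{4}
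$$
We choose nonnegative leading singular vectors, as the Perron–Frobenius theorem permits. Put
$$
f_t=\|W\odot(J-X_t)\|_F^2,\qquad \tau=\|W\|_F^2-s_1(W)^2.
$$

**Proposition 3.1.** *Suppose the patterns are densely connected and $c\in[0,2]$.*

*(a) For every $t\ge1$, we have $s_1(F_t)\ge s_1(W)$ and $s_2(F_t)^2\le\min(f_t,\tau)$.*

*(b) $\lim_{t\to\infty}\limsup_{n\to\infty}\,[f_t+\mathcal L(X_t,J)]=0$.*

*(c) The same limit holds for $\|X_t-J\|_F$ if the patterns are thick, or if they are staircases and $c=1$.*

The proof rests on one observation. If $X=xy^T$ is nonnegative, then $X\odot\log X$ is tangent to the rank-one matrices at $X$, because $\log X_{ij}=\log x_i+\log y_j$. The SVD residual is orthogonal to this direction. As a result, the entropy of the squared imputed values decreases at each step, up to a small error.

### 3.3 Convergence of the stagewise iteration

**Theorem 3.2.** *For a sequence of patterns, the following are equivalent.*

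*(i) The patterns are densely connected.*

*(ii) For every balanced factor model and every $\varepsilon>0$ there is a $T_0$ with this property. For each fixed $T\ge T_0$ and all noise satisfying (2), the stagewise iteration has $\mathcal L(\widehat M_{kT},M)\le\varepsilon$ with high probability.*

*(iii) For every balanced factor model and every $\varepsilon>0$, some estimator has $\mathcal L(\widehat M,M)\le\varepsilon$ with high probability for all noise satisfying (2).*

*If densely connected patterns are also thick, or are staircases, then (ii) holds with $\|\widehat M_{kT}-M\|_F$ in place of $\mathcal L$.*

For thick patterns the final stage can be run indefinitely. Let
$$
\mathcal T=\{ZP^T+QY^T:P\in\mathbb R^{m\times k},\ Q\in\mathbb R^{n\times k}\},\qquad
\Delta^*=\operatorname*{arg\,min}_{G\in\mathcal T}\|E-W\odot G\|_F .
$$
Then $M+\Delta^*$ is the least squares estimate of an oracle that knows the tangent space $\mathcal T$.

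**Theorem 3.3.** *Suppose the factors are balanced, (2) holds, and the patterns are densely connected and thick. There are constants $T_0$, $C$ and $q<1$ such that the following holds for each fixed $T\ge T_0$. With high probability, simultaneously for all $t\ge kT$, the stagewise iteration satisfies*
$$
\|\widehat M_t-M\|_F\le C(q^{\,t-kT}+\eta),\qquad
\|\widehat M_t-M-\Delta^*\|_F\le C(q^{\,t-kT}+\eta^2).
$$

### 3.4 The fixed-rank iteration

Define
$$
\kappa_0(W)=\frac{s_1(W)}{\sqrt{\|W\|_F^2-s_1(W)^2}},
$$
with $\kappa_0=\infty$ if the denominator vanishes.

**Theorem 3.4.** *Suppose the factors are balanced, (2) holds, the patterns are densely connected, and $\kappa<\liminf_n\kappa_0(W)$. For every $\varepsilon>0$ and every sufficiently large fixed $t$, the fixed-rank iteration has $\mathcal L(\widehat M_t,M)\le\varepsilon$ with high probability. If the patterns are also thick, the bounds of Theorem 3.3 hold with a constant $t_0$ in place of $kT$.*

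When the missing entries form one rectangle, $W$ has rank two and $\kappa_0=s_1(W)/s_2(W)$. The condition on $\kappa$ then cannot be weakened.

**Proposition 3.5.** *Suppose the missing entries form a rectangle whose side fractions converge to limits in $(0,1)$. Let $k=2$ and $\kappa>\lim_n\kappa_0(W)$, and assume (2).*

*(a) For all balanced factors and every fixed $t\ge2$, the fixed-rank iteration satisfies*
$$
\|\widehat M_t-\sigma_1W\odot z^1(y^1)^T\|_F=o_P(1).
$$
*Asymptotically, it imputes zeros and its singular spaces are orthogonal to the second factor.*

*(b) Let the factors be $\sqrt2$ times the indicators of two equally likely i.i.d. blocks, and let $E$ vanish between blocks. Start from $cH_2(A)$ or from the initializer of `AdaptiveImpute`. There is a constant $c_0>0$ such that, with high probability, $\widehat M_t$ vanishes on the second block for all $t\le c_0/(\eta^2+n^{-1})$.*

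## 4 Consequences for citation networks

Consider $N$ documents with deterministic publication times, ties allowed. Entry $(i,j)$ is observed when $j$ was published no later than $i$. The co-factors $Z_i,Y_i$ and the matrix $B$ are as in Example 2.1. Given the co-factors, observed citations are independent Bernoulli variables with means $\rho\,Z_i^TBY_j$.

Assume $d=N\rho\ge\log N$. We measure errors after dividing by $\rho$, which the algorithm does not need to know. *Clipping* removes the rows of the oldest documents and the columns of the newest, in fixed fractions from $(0,1/2)$.

**Corollary 4.1.** *In this model the following hold.*

*(a) Without clipping, the stagewise iteration has $\|\widehat M_{kT}-M\|_F\to0$ in probability, for every $\kappa$, if $T\to\infty$ slowly enough.*

*(b) With clipping, let $T$ be a large constant and run the stagewise iteration for at least $C\log d$ steps. For every $\kappa$, its Frobenius error and the $\sin\Theta$ errors of its singular spaces are $O_P(d^{-1/2})$ on the retained rows and columns.*

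*(c) The rate in (b) also holds for `CitationImpute` with its published initializer, run for at least $C\log d$ steps, if the $\sigma_a$ are distinct and $\kappa<\liminf\kappa_0(W)$. With distinct publication times and the default clipping of one tenth, $\kappa\le2.16$ satisfies this inequality.*

*(d) Suppose the documents form two equal cohorts with tied publication times, the clipping is one tenth, and $k=2$. If $\kappa\ge2.91$, then `CitationImpute` with any fixed stopping tolerance misses the second factor. In the blockmodel of Proposition 3.5(b), it misses that factor for a number of steps of order $d$, whatever the tolerance.*

The rate $d^{-1/2}$ is that of the standard bound for a fully observed network. At constant density it is the $\sqrt N$-rate that Hayes and Rohe observed. The mixing matrices in their simulations have condition numbers between roughly $1.6$ and $2.0$, so those experiments did not reach the threshold.

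**Remark 4.1.** Suppose $d/\sqrt N\to\infty$ and the population varimax criterion has a unique maximizer up to signed permutations. Rohe and Zeng (2023) give conditions for this. In (b) and (c), the mean squared row error of the aligned singular vectors is $O_P(1/d)$, so the mean fourth-power error is $O_P(N/d^2)=o_P(1)$. The varimax criterion then converges uniformly over rotations, and the rotated co-factors are consistent.

## 5 Discussion

For balanced factors, dense connectivity is all that stagewise SVD imputation needs from the observation pattern. Fitting all components at once is less safe, because an artifact of a strong factor can displace a weak factor. The stagewise schedule uses the same operations, so the fast matrix-vector products of Hayes and Rohe apply unchanged.

Several questions remain. Our results are asymptotic, with fixed rank and a positive fraction of entries observed, and the constants are not explicit. Balance excludes topics whose prevalence changes systematically over time. The necessity in Theorem 3.2 refers to the full noise class (2), and weaker connectivity can suffice for other estimators under independent noise. Finally, we do not determine how the fixed-rank iteration behaves on the tie-free triangle when $\kappa>\kappa_0$.

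## References

Bai, J. and S. Ng (2021). Matrix completion, counterfactuals, and factor analysis of missing data. *J. Amer. Statist. Assoc.* 116.

Beckers, J.-M. and M. Rixen (2003). EOF calculations and data filling from incomplete oceanographic datasets. *J. Atmos. Oceanic Technol.* 20.

Bhojanapalli, S. and P. Jain (2014). Universal matrix completion. *ICML*.

Chatterjee, S. (2020). A deterministic theory of low rank matrix completion. *IEEE Trans. Inform. Theory* 66.

Cho, J., D. Kim and K. Rohe (2019). Intelligent initialization and adaptive thresholding for iterative matrix completion. *J. Comput. Graph. Statist.* 28.

Choi, J. and M. Yuan (2023). Matrix completion when missing is not at random and its applications in causal panel data models. arXiv:2308.02364.

Foucart, S., D. Needell, R. Pathak, Y. Plan and M. Wootters (2021). Weighted matrix completion from non-random, non-uniform sampling patterns. *IEEE Trans. Inform. Theory* 67.

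Hayes, A. and K. Rohe (2024). Co-factor analysis of citation networks. *J. Comput. Graph. Statist.*; arXiv:2408.14604.

Jain, P. and P. Netrapalli (2015). Fast exact matrix completion with finite samples. *COLT*.

Jin, S., K. Miao and L. Su (2021). On factor models with random missing: EM estimation, inference, and cross validation. *J. Econometrics* 222.

Lei, J. and A. Rinaldo (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

Liu, G., Q. Liu, X.-T. Yuan and M. Wang (2018). Matrix completion with deterministic sampling: theories and methods. arXiv:1805.02313.

Ma, Y., A. Olshevsky, V. Saligrama and C. Szepesvári (2020). Gradient descent for sparse rank-one matrix completion for crowd-sourced aggregation of sparsely interacting workers. *J. Mach. Learn. Res.* 21.

Mazumder, R., T. Hastie and R. Tibshirani (2010). Spectral regularization algorithms for learning large incomplete matrices. *J. Mach. Learn. Res.* 11.

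Rohe, K. and M. Zeng (2023). Vintage factor analysis with varimax performs statistical inference. *J. R. Stat. Soc. B* 85.

Srebro, N. and T. Jaakkola (2003). Weighted low-rank approximations. *ICML*.

Stock, J. and M. Watson (2002). Macroeconomic forecasting using diffusion indexes. *J. Bus. Econ. Statist.* 20.

Su, L. and F. Wang (2025). Inference for large dimensional factor models under general missing data patterns. *J. Econometrics*.

Vu, T., E. Chunikhina and R. Raich (2022). On asymptotic linear convergence rate of iterative hard thresholding for matrix completion. *IEEE Trans. Signal Process.* 70.

Xiong, R. and M. Pelger (2023). Large dimensional latent factor modeling with missing observations and applications to causal inference. *J. Econometrics* 233.

Yan, Y. and M. J. Wainwright (2024). Entrywise inference for missing panel data: a simple and instance-optimal approach. arXiv:2401.13665.

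Zheng, R., D. De and D. Kunisky (2026). Global synchronization for multi-source data integration under blockwise missing patterns. arXiv:2609.38141.

Zhu, Z., T. Wang and R. J. Samworth (2022). High-dimensional principal component analysis with heterogeneous missingness. *J. R. Stat. Soc. B* 84.

## Appendix A: Proofs

We use the Weyl and Wedin inequalities in the following form. A perturbation of operator norm $\epsilon$ moves each singular value by at most $\epsilon$. If a group of singular values is separated by a constant from the others and from zero, its singular spaces move by $O(\epsilon)$.

### A.1 Consequences of dense connectivity

Let $p=\operatorname{avg}W=\|W\|_F^2$. Splitting the rows from the columns in Definition 2.2 gives $p\ge p_0>0$ for large $n$. Also $s_1(W)\ge p$, so
$$
\tau\le p-p^2\le1/4.\tag{5}
$$
For a matrix $F\ge W$, let $(u,v)$ be a nonnegative leading pair of unit singular vectors. We view this pair as one function $w$ on the vertices.

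**Lemma A.1.** *Let the patterns be densely connected and $0<\varepsilon<1$. The following hold for large $n$.*

*(a) There is a $K=K(\varepsilon)$ such that, if $w\ge\theta$ on a set of size at least $\varepsilon$, then $w\ge\theta\,[K(1+s_1(F))]^{-K}$ outside a set of size $\varepsilon$.*

*(b) Let $\delta$ be as in Definition 2.2. If a function $h$ on the vertices has $\operatorname{avg}[W_{ij}\min(1,|h_i-h_j|)]<\varepsilon\delta$, then $h$ is within $\varepsilon$ of its median outside a set of size $2\varepsilon$.*

*(c) If the entries of $F$ are bounded uniformly in $n$, then $w$ is bounded below by a positive constant outside a set of size $\varepsilon$. Also, $s_1(F)-s_2(F)$ is bounded away from zero.*

*Proof.* (a) Let $S=\{w\ge\theta\}$, and suppose its complement has size at least $\varepsilon$. For each vertex outside $S$, consider the size of its neighborhood in $S$. These sizes are at most one and integrate to at least $\delta$. They are therefore at least $\delta/4$ on a set of size at least $\delta/2$.

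On that set the singular vector equations give $s_1(F)\,w\ge\theta\delta/4$. So multiplying $\theta$ by $\delta/[4(1+s_1(F))]$ enlarges $S$ by at least $\delta/2$. This can be repeated at most $4/\delta$ times. Take $K=\lceil4/\delta\rceil$.

(b) Let $h_0$ be the median, and suppose $\{h>h_0+\varepsilon\}$ has size at least $\varepsilon$. For every $b\in(h_0,h_0+\varepsilon)$, at least $\delta nm$ observed entries leave $\{h>b\}$. Integrating over $b$ contradicts the hypothesis. The lower tail is symmetric.

(c) Since $u=Fv/s_1(F)$ and $v=F^Tu/s_1(F)$, the function $w$ is bounded. As $\|u\|=1$, we have $u\ge1/2$ on a constant fraction of rows. Part (a), with a smaller $\varepsilon$ if necessary, gives the first claim.

Let $w'=(u',v')$ be the second singular pair. Set $h=w'/w$ where $w>0$, and $h=0$ elsewhere. Expanding the square gives
$$
\operatorname{avg}\big[F_{ij}u_iv_j(h_i-h_j)^2\big]\le2\,(s_1(F)-s_2(F)).
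$$
This is an equality if $w>0$. Otherwise $F$ splits into blocks on $\{w>0\}$ and $\{w=0\}$, and the second block contributes a nonnegative amount to the right side.

Suppose the gap tends to zero along a subsequence. Then $w'$ is bounded. The first claim and (b) show that $w'-h_0w\to0$ in measure, where the medians $h_0$ are bounded. Hence $w'-h_0w\to0$ in norm, which contradicts orthonormality. ∎

### A.2 Proof of Proposition 3.1

**Descent.** Let $g_t=\|(J-W)\odot(X_{t+1}-X_t)\|_F^2$. The usual EM inequality is
$$
f_{t+1}+g_t=\|F_t-X_{t+1}\|_F^2\le\|F_t-X_t\|_F^2=f_t.\tag{6}
$$
So $\sum_tg_t\le f_1$, and $\|F_t-X_{t+1}\|_F^2$ is nonincreasing in $t$.

Write $H_1(W)=suv^T$ and $\beta=\|(J-W)\odot uv^T\|_F^2$. Since $c\le2$,
$$
\|F_1-X_2\|_F^2\le\|F_1\|_F^2-\langle u,F_1v\rangle^2=\tau+cs^2\beta\,(c-2-c\beta)\le\tau .
$$
Together with $F_t\ge W$, this proves (a). It also gives $f_t\le\tau$ for $t\ge2$.

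Each entry of $H_1(F)$ is at most $(\max_{ij}F_{ij})^2/s_1(F)$. Thus, for each fixed $t$, the entries of $X_t$ and $F_t$ are bounded uniformly in $n$.

**Entropy inequality.** Write $X_{t+1}=xy^T$ and set $0\log0=0$. The residual $F_t-X_{t+1}$ annihilates $x$ on the left and $y$ on the right. It is therefore orthogonal to
$$
X_{t+1}\odot\log X_{t+1}=(x\odot\log x)\,y^T+x\,(y\odot\log y)^T.
$$
With products inside $\operatorname{avg}$ taken entrywise, this says
$$
\operatorname{avg}\big[(J-W)(X_{t+1}-X_t)X_{t+1}\log X_{t+1}\big]=-D_{t+1},\tag{7}
$$
where
$$
D_t=\operatorname{avg}\big[W(X_t-J)X_t\log X_t\big]\ge0 .
$$

Let $\phi(b)=(2b^2\log b-b^2+1)/4$. Then $\phi\ge0$, $\phi'(b)=b\log b$ and $\phi''(b)=1+\log b$. Fix an integer $L\ge2$. We have
$$
\phi''(b)\ge-\log L-\log_+\frac1{Lb},\qquad \int_0^\infty\log_+\frac1{Lb}\,db=\frac1L .
$$
Taylor's formula with integral remainder now gives, for all $a,b\ge0$,
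$$
\begin{aligned}
\phi(b)-\phi(a)-\phi'(b)(b-a)&\le(b-a)^2\log L+|b-a|/L\\
&\le(1+\log L)(b-a)^2+L^{-2}.
\end{aligned}
$$
Put $\Phi_t=\operatorname{avg}[(J-W)\phi(X_t)]$. By (7),
$$
\Phi_{t+1}+D_{t+1}\le\Phi_t+(1+\log L)\,g_t+L^{-2}.
$$
Summing and using (6), we obtain
$$
\Phi_t+\sum_{j=2}^tD_j\le C\log L\qquad(t\le L+1),\tag{8}
$$
where $C$ does not depend on $L$.

Since $b^2\le C(1+\phi(b))$, inequality (8) bounds $\|F_t\|_F^2$ by $C\log L$. Hence there is a $t\in\{2,\dots,L+1\}$ for which $X_t=suv^T$ satisfies
$$
D_t\le\frac{C\log L}{L},\qquad p_0\le s\le C\sqrt{\log L}.\tag{9}
$$

**The observed error vanishes.** Fix this $t$. By (5),
$$
\operatorname{avg}[W(2X_t-X_t^2)]=p-f_t\ge p_0^2 .
$$
Since $2b-b^2\le\min(2b,1)$, a fraction at least $p_0^2/2$ of the entries of $X_t$ are at least $p_0^2/4$. At most a fraction $p_0^2/4$ of the columns have $v_j>2/p_0$. So $u_i\ge p_0^3/(8s)$ on a fraction at least $p_0^2/4$ of the rows.

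Take $\varepsilon\le p_0^2/4$. By Lemma A.1(a) and (9), all but a fraction $\varepsilon$ of the entries of $X_t$ are at least
$$
\theta=c_\varepsilon(\log L)^{-K_\varepsilon}\le1,
$$
for positive constants $c_\varepsilon,K_\varepsilon$ that do not depend on $L$.

For every $b\ge0$ we have $(b-1)\,b\log b\ge\min(b,1)(b-1)^2$. Entries below $\theta$ have squared error at most one. Therefore
$$
f_{L+1}\le f_t\le\varepsilon+\frac{D_t}{\theta}\le\varepsilon+\frac{C_\varepsilon(\log L)^{K_\varepsilon+1}}{L}.
$$
This proves $\lim_t\limsup_nf_t=0$.

**The missing entries converge.** From now on, limits are taken first in $n$ and then in $t$. Write $X_t=xy^T$. Set $h_i=\log x_i$ on rows and $h_j=-\log y_j$ on columns. Where $x$ or $y$ vanishes, set $h=0$. That set has size tending to zero, by Lemma A.1(c).

For every entry, $\min(1,|h_i-h_j|)\le2|x_iy_j-1|$. Lemma A.1(b) shows that $h$ minus its median tends to zero in measure. After rescaling $x$ and $y$ by reciprocal constants, both tend to $1$ in measure. This proves (b).

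**Thick patterns.** Let $\varepsilon\le1/2$. Eventually each row has a fraction at least $\omega/2$ of its entries observed in columns with $|y_j-1|\le\varepsilon$. For these entries, $|x_i-1|\le2|x_iy_j-1|+2\varepsilon$. Squaring and averaging gives
$$
\|x-\mathbf 1\|^2\le16f_t/\omega+8\varepsilon^2 .
$$
The same holds for $y$, so $\|X_t-J\|_F\to0$.

**Staircases.** Let $c=1$, $X_0=0$ and $F_0=W$. We show by induction that $F=F_t$ is nondecreasing in both indices and has entries at most one. If $(i,j)$ is missing, then
$$
F_{ij'}F_{i'j}\le F_{i'j'}\quad\text{for all }i',j'.
$$
When $i'\ge i$ or $j'\ge j$, this follows from monotonicity. Otherwise all four entries are missing, and $F_{ij'}F_{i'j}=F_{ij}F_{i'j'}$ because $X_t$ has rank at most one. Writing $X_{t+1}=suv^T$, we get
$$
(X_{t+1})_{ij}=\frac{(Fv)_i(F^Tu)_j}{s}\le\frac{\langle u,Fv\rangle}{s}=1 .
$$
The vectors $u=Fv/s$ and $v=F^Tu/s$ are nondecreasing, so $F_{t+1}$ has both required properties.

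Part (b) and boundedness now give $\|F_t-J\|_F\to0$. Finally, $\|X_{t+1}-J\|_F\le2\|F_t-J\|_F$. ∎

### A.3 Separating the factors

Let $O$ be an orthogonal matrix that commutes with $\Sigma$. It may be random. Let $z^a,y^a$ now denote the columns of $ZO,YO$, and define
$$
\Lambda(F^1,\dots,F^k)=\sum_a\sigma_a\operatorname{diag}(z^a)\,F^a\operatorname{diag}(y^a).
$$
Then $M=\Lambda(J,\dots,J)$, and $\Lambda$ commutes with masking. Since the factors are bounded, $\Lambda$ is bounded entrywise, in operator norm, and in Frobenius norm.

**Lemma A.2.** *Let $F^a=\sum_ls_l^au_l^a(v_l^a)^T$ be deterministic matrices with uniformly bounded entries. For some $\varepsilon_n\to0$,*
$$
\Big\|\Lambda(F^1,\dots,F^k)-\sum_{(a,l):\,s_l^a\ge\varepsilon_n}\sigma_as_l^a\,\tilde u_l^a(\tilde v_l^a)^T\Big\|=o_P(1).
$$
*Here $\{\tilde u_l^a\}$ and $\{\tilde v_l^a\}$ are orthonormal families, with $\tilde u_l^a=z^a\odot u_l^a+o_P(1)$ and $\tilde v_l^a=y^a\odot v_l^a+o_P(1)$ in norm.*

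*Proof.* Fix $\varepsilon>0$. Discarding the terms with $s_l^a<\varepsilon$ changes $\Lambda$ by at most $C\varepsilon$ in operator norm. At most $C/\varepsilon^2$ terms remain, and their singular vectors have entries at most $C/\varepsilon$ in absolute value. Applying (1) with weights proportional to $u_l^a\odot u_{l'}^b$ gives
$$
\langle z^a\odot u_l^a,\ z^b\odot u_{l'}^b\rangle=\mathbf 1\{a=b,\ l=l'\}+o_P(1),
$$
uniformly in $O$. The same holds on the right. Orthonormalizing therefore changes each vector by $o_P(1)$. Now let $\varepsilon$ tend to zero slowly. ∎

We also need a bound on the shrinkage. Since $\|E\|_F^2\le\min(n,m)\,\eta^2$,
$$
\alpha_t\le\frac{\|\tilde A_t\|_F^2}{\min(n,m)-k}\le C(\eta^2+n^{-1})\tag{10}
$$
whenever $\|\tilde A_t-E\|_F$ is bounded. Shrinkage changes each retained singular value by at most $\sqrt{\alpha_t}$.

### A.4 Proof of Theorem 3.2

**(i) implies (ii).** Use recursion (4) with $c=1$, and set $X_t=0$ and $F_t=W$ for $t\le0$. By Proposition 3.1 we can choose $T_0$ so that, for each fixed $t\ge T_0$ and all large $n$,
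$$
s_1(F_t)\ge\operatorname{avg}F_t\ge3/4,\qquad \sigma_1s_2(F_t)\le\sigma_kp_0/2 .\tag{11}
$$
Fix $T\ge T_0$. It suffices to argue along subsequences on which $p$ converges.

First suppose $\lim p<1$. For each fixed $t\ge1$,
$$
\liminf_n\,[s_1(F_t)-s_1(W)]>0.\tag{12}
$$
Indeed, let $(u,v)$ be the leading pair of $W$. The difference is at least $\operatorname{avg}[(J-W)\odot X_t\odot uv^T]$. By Lemma A.1(c), both $X_t$ and $uv^T$ are bounded below on all but an arbitrarily small fraction of the entries.

Put $t_a=t-(a-1)T$. We prove by induction on $t\le kT$ that, for a suitable $O$,
$$
\|\widehat M_t-\Lambda(X_{t_1},\dots,X_{t_k})\|_F=o_P(1).\tag{13}
$$
This holds at $t=0$. If it holds at $t$, then
$$
\|\tilde A_t-\Lambda(F_{t_1},\dots,F_{t_k})\|=o_P(1).
$$
By Lemma A.2, the relevant singular values are $\sigma_as_l(F_{t_a})$. Let $r=r_t$. Then $t_a\ge T$ for $a<r$, $t_r\ge0$, and $t_a<0$ for $a>r$.

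We need the SVD to select the values $\sigma_as_1(F_{t_a})$ with $a\le r$. Each is at least $\sigma_kp_0$. They have three kinds of competitor.

- For $a<r$, the value $\sigma_as_2(F_{t_a})$ is at most $\sigma_kp_0/2$, by (11).
- The value $\sigma_rs_2(F_{t_r})$ is below $\sigma_rs_1(F_{t_r})$ by a constant, by Lemma A.1(c). It is also at most $\sigma_r/2$, by Proposition 3.1(a) and (5). The desired values with $a<r$ are at least $3\sigma_r/4$.
- For $b>r$, the value $\sigma_bs_1(W)$ is below every desired value by a constant, by (12). The only exception is a tie with the $r$th value when $t_r=0$ and $\sigma_b=\sigma_r$.

If there is no tie, Wedin's inequality and (10) give (13) at $t+1$.

If there is a tie, let $\mathcal B=\{b\ge r:\sigma_b=\sigma_r\}$. The tied values are separated by constants from the $r-1$ larger values and from all smaller ones. So the $r$th right singular vector of $\tilde A_t$ is
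$$
\sum_{b\in\mathcal B}\xi_b\,y^b\odot v+o_P(1)
$$
for random coefficients with $\sum_b\xi_b^2=1$. Multiplying by $\tilde A_t$ shows that the left singular vector is $\sum_b\xi_b\,z^b\odot u+o_P(1)$.

Rotate the columns of $O$ indexed by $\mathcal B$ so that this combination becomes column $r$. The new $O$ commutes with $\Sigma$, and its first $r-1$ columns are unchanged. Thus (13) again holds at $t+1$.

At $t=kT$, every $t_a$ is at least $T$, and
$$
\widehat M_{kT}-M=\Lambda(X_{t_1}-J,\dots,X_{t_k}-J)+o_P(1).
$$
Proposition 3.1(b) gives (ii) once $T_0$ is large enough. Proposition 3.1(c) gives the Frobenius version. The choice of $T_0$ does not depend on the subsequence.

Now suppose $p\to1$. We claim that $\|\tilde A_t-M\|=o_P(1)$ for each fixed $t$, which is clear at $t=0$. Given the claim at $t$, Wedin's inequality puts $\widehat M_{t+1}$ within $o_P(1)$ of a matrix $ZGY^T$ with $G$ bounded. That matrix has bounded entries, so its restriction to the missing set has norm $o(1)$. This proves the claim at $t+1$. Once $r_t=k$, we get $\|\widehat M_{t+1}-M\|_F=o_P(1)$.

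**(ii) implies (iii).** This is immediate.

**(iii) implies (i).** Suppose (i) fails. Along a subsequence there are vertex sets $S$, of size between $\varepsilon_0$ and $2-\varepsilon_0$, that only $o(nm)$ observed entries leave. Let $k=1$ and $\sigma_1=1$, and let the factors be independent random signs. Reverse the signs on $S$ to obtain $M'$, which has the same law as $M$.

The data $W\odot M$ arise from $M$ with no noise. They also arise from $M'$ with noise $W\odot(M-M')$, whose norm is $o(1)$. If $S$ contains fractions $a$ of the rows and $b$ of the columns, then
$$
\mathcal L(M,M')=a+b-2ab\ge\tfrac12(a+b)(2-a-b)\ge\varepsilon_0/2 .
$$
Since $\sqrt{\mathcal L}$ is a metric, no estimate has loss below $\varepsilon_0/8$ for both matrices. ∎

### A.5 Proof of Theorem 3.3

**Lemma A.3.** *For balanced factors and thick, densely connected patterns, there is a $c_1>0$ such that, with high probability, $\|W\odot G\|_F^2\ge c_1\|G\|_F^2$ for all $G\in\mathcal T$.*

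*Proof.* Give each row and column a weight equal to its observed fraction, and let $\langle\cdot,\cdot\rangle_*$ denote the weighted inner products. The SVD of the degree-normalized pattern gives
$$
\operatorname{avg}(W_{ij}x_ix'_j)=\sum_l\mu_l\,\langle\varphi_l,x\rangle_*\langle\psi_l,x'\rangle_*.\tag{14}
$$
Here $\{\varphi_l\}$ and $\{\psi_l\}$ are orthonormal, $\mu_1=1$, and $\varphi_1,\psi_1$ are constant. Thickness gives $\sum_l\mu_l^2\le1/\omega$. It also bounds the entries of $\varphi_l$ and $\psi_l$ by $\omega^{-3/2}/\mu_l$.

The observation graph has conductance bounded below. A set of size at most $\omega/2$ sends at least half of its edges outside. A larger set with at most half the total degree has a complement of size at least $\omega$, so Definition 2.2 applies. Cheeger's inequality says that $1-\mu_2$ is at least half the squared conductance. Hence $\mu_2$ is bounded away from one.

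Write $G=ZP^T+QY^T$, and let $P^a,Q^b$ be the columns of $P,Q$. Moving a term of the form $ZRY^T$ from one summand to the other, we may assume $\langle z^a,Q^b\rangle_*=0$ for all $a,b$. Apply (1) to every row and column of $W$ and take a union bound. Uniformly in $G$,
$$
\|W\odot G\|_F^2=(1+o_P(1))(\|P\|_*^2+\|Q\|_*^2)+2\sum_{a,b}\operatorname{avg}\big[W_{ij}(z_i^aQ_i^b)(y_j^bP_j^a)\big].
$$

Expand the last sum using (14). The term $l=1$ vanishes. The terms with $\mu_l<\varepsilon$ contribute at most $C\varepsilon\|P\|_*\|Q\|_*$ in absolute value.

For the boundedly many remaining $l$, condition (1) makes the families $\{\varphi_l\odot z^a\}$ and $\{\psi_l\odot y^b\}$ orthonormal up to $o_P(1)$. By the Cauchy–Schwarz and Bessel inequalities, these terms contribute at most $(\mu_2+o_P(1))\|P\|_*\|Q\|_*$. Thus
$$
\|W\odot G\|_F^2\ge(1-\mu_2-C\varepsilon-o_P(1))(\|P\|_*^2+\|Q\|_*^2).
$$
Choose $\varepsilon$ small, and note that $\|G\|_F^2\le C(\|P\|_*^2+\|Q\|_*^2)$. ∎

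We now prove the theorem by a standard local argument. Work on the event of Lemma A.3, with $s_k(M)\ge\sigma_k/2$. Let $\Pi$ be the orthogonal projection onto $\mathcal T$. The lemma and taking adjoints give
$$
\|\Pi((J-W)\odot G)\|_F\le\sqrt{1-c_1}\,\|G\|_F\quad\text{for every matrix }G.\tag{15}
$$
The normal equations for $\Delta^*$ are
$$
\Delta^*=\Pi((J-W)\odot\Delta^*+E).
$$
Since $\|\Pi E\|_F\le\sqrt{2k}\,\eta$, they imply $\|\Delta^*\|_F\le C\eta$.

For every $R$ of sufficiently small operator norm,
$$
\|H_k(M+R)-M-\Pi R\|_F\le C\|R\|^2.\tag{16}
$$
To see this, let $X=H_k(M+R)$ and $S=M+R-X$, so that $X-M-\Pi R=(I-\Pi)X-\Pi S$. The singular spaces of $X$ are within $C\|R\|$ of those of $M$. The matrix $S$ is orthogonal to them and has operator norm at most $\|R\|$. Both terms therefore have bounded rank and norm $O(\|R\|^2)$.

Let $G_t=\widehat M_t-M-\Delta^*$, and apply (16) with $R=(J-W)\odot(\widehat M_t-M)+E$. The shrinkage satisfies
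$$
\alpha_t\le\frac{\|R\|_F^2}{\min(n,m)-k}\le C(\|G_t\|_F^2+\eta^2).
$$
Combining this with (15) and the normal equations gives
$$
\|G_{t+1}\|_F\le\sqrt{1-c_1}\,\|G_t\|_F+C\|G_t\|_F^2+C\eta^2 .
$$
Inside a ball of small constant radius, the right side is at most $q\|G_t\|_F+C\eta^2$ for some $q<1$. The ball is invariant when $\eta$ is small. By the Frobenius version of Theorem 3.2, it contains $G_{kT}$ with high probability. Iterating proves the second bound, and the first follows from $\|\Delta^*\|_F\le C\eta$. ∎

### A.6 Proof of Theorem 3.4

Set $F_0=W$. By Proposition 3.1(a) and the definition of $\tau$, for all $t\ge0$,
$$
\sigma_ks_1(F_t)-\sigma_1s_2(F_t)\ge\sigma_ks_1(W)\,(1-\kappa/\kappa_0(W)).
$$
The right side is bounded away from zero. Starting from (3), Lemma A.2, Wedin's inequality and (10) give
$$
\|\widehat M_t-\Lambda(X_t,\dots,X_t)\|_F=o_P(1)
$$
for every fixed $t\ge1$. Proposition 3.1(b) proves the first claim. For thick patterns, Proposition 3.1(c) shows that the iterate at some constant time $t_0$ lies in the invariant ball of Section A.5 with high probability. ∎

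### A.7 The initializer of `AdaptiveImpute`

Let $\bar\eta^2=\eta^2+n^{-1}$, and let $\hat p$ be the observed fraction used by the algorithm. The initializer computes the leading eigenpairs of
$$
A^TA-(1-\hat p)\operatorname{diag}(A^TA)
$$
and of the analogous matrix for rows. It subtracts the mean discarded singular value, takes square roots and divides by $\hat p$. It then matches signs with the SVD of $A$.

In our normalization, the diagonal corrections and the subtracted mean are $O(\bar\eta^2)$. Suppose the first $k+1$ singular values of $A$ are separated by constants. Then the Weyl and Wedin inequalities give
$$
\|\widehat M_1-\hat p^{-1}H_k(A)\|_F\le C\bar\eta^2.\tag{17}
$$
By Lemma A.2, the separation holds with high probability under Theorem 3.4 when the $\sigma_a$ are distinct. It also holds under Proposition 3.5.

### A.8 Proof of Proposition 3.5

(a) Let $G=\Lambda(W,0)$, which has rank at most two. The inequalities
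$$
\sigma_1s_1(W)>\sigma_1s_2(W)>\sigma_2s_1(W)
$$
hold with constant gaps. Lemma A.2 therefore gives $H_2(A)=G+o_P(1)$.

The matrix $G$ vanishes on the missing entries. By induction, $\tilde A_t=A+o_P(1)$ and $\widehat M_{t+1}=G+o_P(1)$ for every fixed $t\ge1$. Orthogonality to the second factor follows from (1).

(b) Let $A',M',E'$ be the restrictions of $A,M,E$ to the first block. If $\widehat M_t$ is supported on that block, then $\tilde A_t$ is block diagonal. By the gaps above, there is a constant $\beta>0$ for which the following holds with high probability. If also
$$
\|(J-W)\odot\widehat M_t\|_F\le\beta,\tag{18}
$$
then the two leading singular values of $\tilde A_t$ come from the first block and are bounded below. In that case $\widehat M_{t+1}$ is supported on the first block too.

Either starting point is supported there and lies within $C\bar\eta$ of a multiple of $G$. Hence $\|\widehat M_2-G\|_F\le C\bar\eta$.

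For $X$ of rank at most two, let $D=W\odot(X-M')$, which has rank at most six. Define
$$
\mathcal E(X)=\|A'-W\odot X\|_F^2-\|E'\|_F^2=\|D\|_F^2-2\langle E',D\rangle .
$$
Since $|\langle E',D\rangle|\le\sqrt6\,\eta\|D\|_F$, we have $\mathcal E(X)\ge-6\eta^2$ and $\mathcal E(\widehat M_2)\le C\bar\eta^2$.

While (18) holds, shrinkage adds at most $C\alpha_t^2\le C\bar\eta^4$ to the squared approximation error, by (10). The argument for (6) gives
$$
\mathcal E(\widehat M_{t+1})+\|(J-W)\odot(\widehat M_{t+1}-\widehat M_t)\|_F^2\le\mathcal E(\widehat M_t)+C\bar\eta^4 .
$$
Summing and applying the Cauchy–Schwarz inequality,
$$
\|(J-W)\odot\widehat M_{t+1}\|_F\le C\bar\eta+C\sqrt{t\bar\eta^2+t^2\bar\eta^4}.
$$
So (18) persists for all $t\le c_0/\bar\eta^2$ if $c_0$ is small. ∎

### A.9 Proof of Corollary 4.1

**Noise.** Theorem 5.2 of Lei and Rinaldo (2015) concerns a graph on $N$ vertices with independent edges of probability at most $d/N$, where $d$ is at least a constant multiple of $\log N$. With high probability, its centered adjacency matrix has ordinary operator norm $O(\sqrt d)$. Apply this, conditionally on the factors, to the bipartite graph of observed citations. After rescaling, $\eta\le Cd^{-1/2}$ with high probability.

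**Patterns.** A chronological pattern is a staircase. To verify dense connectivity, fix a small $\beta>0$ and consider splits crossed by $o(N^2)$ observed entries.

The newest $\beta N$ rows and the oldest $\beta N$ columns form a complete block, so all but $o(N)$ of them lie on one side of the split. Every row outside the oldest $\beta N$ is joined to all of these columns, and the analogous statement holds for columns. The other side therefore has size $O(\beta)+o(1)$. Since $\beta$ is arbitrary, the patterns are densely connected.

The same argument applies after clipping. Clipping also leaves a constant fraction of complete rows and complete columns, so the clipped patterns are thick.

**Parts (a) and (b).** Part (a) follows from the staircase case of Theorem 3.2 by a diagonal argument. Part (b) follows from Theorem 3.3 and Wedin's inequality.

**Part (c).** `CitationImpute` sets the clipped rows and columns to zero. They remain zero in every iterate, so this is equivalent to deleting them. Its shrinkage lies in our permitted range. Since $\hat p\ge1/2$, equation (17) gives (3), and Theorem 3.4 applies.

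Now take distinct publication times and clip a fraction $\zeta$ on each side. The patterns converge in $L^2$ to the kernel $\mathbf 1\{x+x'\ge h\}$ on $[0,1]^2$, where $h=(1-2\zeta)/(1-\zeta)$. Its squared Frobenius norm is $1-h^2/2$. Let $\lambda>0$ solve
$$
\frac h{2\lambda}+\arctan\frac{1-h}{\lambda}=\frac\pi4,
$$
and put
$$
u(x)=\cos\Big(\frac{\min(x,h)-h/2}{\lambda}-\frac\pi4\Big).
$$
Then $\lambda u'(x)=u(h-x)$ on $(0,h)$ and $\lambda u(0)=(1-h)u(h)$. So $u$ is a positive eigenfunction, and $\lambda$ is the operator norm of the kernel.

For $\zeta=1/10$ we have $h=8/9$ and $\lambda=0.7062\ldots$. Thus
$$
\lim\kappa_0=\frac{\lambda}{\sqrt{49/81-\lambda^2}}>2.16 .
$$

**Part (d).** After clipping, the missing set is a square with side fraction $4/9$. The limiting singular values of the pattern are $(\sqrt{105}\pm5)/18$, and their ratio is less than $2.91$.

By Proposition 3.5(a), the relative change from $\widehat M_2$ to $\widehat M_3$ tends to zero in probability. Any fixed tolerance therefore stops the algorithm by then, with the second factor missing. The last statement is Proposition 3.5(b), with $\eta^2+N^{-1}\le C/d$. ∎
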